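# A sharp obstruction to derandomizing the search cost distribution driven by a generalized gamma process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items in a heap are requested independently, and each requested item is moved to the top. Kume, Leisen and Lijoi (2018) determined the limiting law $(q_k)$ of the stationary search cost when the request probabilities are random and come from a generalized gamma or a two-parameter Poisson–Dirichlet process. We show that, for every index $\gamma\in(0,1)$, non-random request probabilities cannot produce this law, even in the limit. For any fixed request distribution, the probability of cost $k$ differs from $q_k$ by more than $\exp(-Ak^{1/(1+\gamma)})$ for infinitely many $k$, where $A$ is an absolute constant. The exponent is sharp: we construct a fixed distribution whose error is $O(\exp(-ck^{1/(1+\gamma)}))$ for some $c>0$. In contrast, the geometric law that arises from a Dirichlet process with total mass at most $1/13$ is reproduced exactly by a fixed distribution.

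## 1 Introduction

The Move-to-Front (MtF) rule rearranges a list by bringing each requested item to the first position. Its stationary search cost, the number of items that precede the requested one in equilibrium, has been studied in two settings.

In the first, the request probabilities are fixed. Exact formulas are due to Flajolet, Gardy and Thimonier (1992) and Fill and Holst (1996), and limit laws to Fill (1996). Fagin (1977) introduced a first-order approximation. Jelenković (1999) showed that probabilities proportional to $j^{-1/\gamma}$ give a search cost tail of order $k^{1-1/\gamma}$ and found the constant; see also Berthet (2017).

In the second setting the probabilities are random, and the law of the search cost is averaged over them. This approach goes back to Kingman (1975) and was developed by Barrera and Paroissin (2004), Lijoi and Prünster (2004) and Leisen, Lijoi and Paroissin (2011). Kume, Leisen and Lijoi (2018) obtained the limiting law for the normalized increments of a subordinator. They computed its moments in closed form for the generalized gamma and two-parameter Poisson–Dirichlet processes.

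It is natural to ask whether the averaging can be removed, so that these explicit laws describe individual lists. In the regimes of Barrera and Fontbona (2010), where the weights obey a law of large numbers, random and deterministic weights lead to the same limits. For a generalized gamma process, Jelenković's theorem shows that fixed probabilities can match the order of the tail. We are not aware of an earlier obstruction to matching the whole law.

The present paper determines how far the matching can go. For $\gamma\in(0,1)$, the error at cost $k$ can be made smaller than every power of $k$, but its best possible order is $\exp(-\Theta(k^{1/(1+\gamma)}))$. In particular, no sequence of deterministic lists has the generalized gamma limit.

The exponent has a heuristic explanation. Matching the tail forces $p_j$ to be of order $j^{-1/\gamma}$. The gap between $p_j$ and $p_{j+1}$ becomes visible after a time $t\approx j^{1+1/\gamma}$. During that time about $k=t^\gamma\approx j^{1+\gamma}$ distinct items are requested, while item $j$ goes unrequested with probability $e^{-p_jt}\approx e^{-j}$. Discreteness should therefore leave a trace of size about $\exp(-k^{1/(1+\gamma)})$ at cost $k$. The work lies in proving that no adjustment of the $p_j$ can erase this trace.

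### Outline of the paper

Section 2 recalls the formulas for fixed and random request probabilities. Section 3 proves the lower bound and the matching construction for a class of mixtures of geometric laws. Section 4 applies them to the generalized gamma and two-parameter Poisson–Dirichlet processes, and shows that the Dirichlet process with small total mass behaves differently.

## 2 The search cost with fixed and with random request probabilities

A *request distribution* is a non-random sequence $p=(p_j)_{j\ge1}$ of non-negative numbers with sum one. Finite lists correspond to finitely supported sequences. Following Fill and Holst (1996), let $E_j$ be independent exponential variables with rates $p_j$, where $E_j$ is the time since item $j$ was last requested. Let $I$ be an independent label with law $p$. The stationary search cost is
$$S_p=\#\{j:E_j<E_I\}.$$
Put $N(t)=\#\{j:E_j\le t\}$ and
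$$\psi_p(t)=\mathbb E[N(t)]=\sum_j(1-e^{-p_jt}).$$
Then $S_p=N(E_I)-1$ and $\mathbb P(E_I>t)=\psi_p'(t)$. Conditioning on $I$ and $E_I$ gives the following formula, for finite and infinite lists alike.

**Theorem 1** (Flajolet, Gardy and Thimonier, 1992; Fill and Holst, 1996). *For $|z|\le1$,*
$$\mathbb E[z^{S_p}]=\int_0^\infty\sum_ip_i^2e^{-p_it}\prod_{j\ne i}\big(z+(1-z)e^{-p_jt}\big)\,dt.\tag{1}$$

We shall use two elementary facts. First, $\mathbb P(S_p\ge k)$ is the expected total probability of the items outside the first $k$ positions. Hence, for non-increasing $p$,
$$\mathbb P(S_p\ge k)\ge\sum_{j>k}p_j.\tag{2}$$

Second, the law of $S_p$ is continuous in $p\in\ell^1$. To see this, let $X_0,X_1,\dots$ be i.i.d. with law $p$, and let $T$ be the first return time to $X_0$. Then $S_p$ is distributed as the number of distinct values among $X_1,\dots,X_{T-1}$. A coupling gives, for every $m$,
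$$d_{TV}(S_p,S_{p'})\le\mathbb P(T>m)+(m+1)\|p-p'\|_1.\tag{3}$$

Now let $\xi$ be a driftless subordinator of infinite activity with Laplace exponent $\psi$. Let $S_n$ be the stationary search cost for the random probabilities $(\xi_{i/n}-\xi_{(i-1)/n})/\xi_1$, $1\le i\le n$.

**Theorem 2** (Kume, Leisen and Lijoi, 2018). *As $n\to\infty$, $S_n$ converges in law to the mixed Poisson variable $S$ given by*
$$\mathbb E[z^S]=-\int_0^\infty\!\!\int_0^\infty\psi''(x+y)\,e^{-\psi(x)}e^{-(1-z)[\psi(x+y)-\psi(x)]}\,dx\,dy.\tag{4}$$

## 3 Deterministic approximation of the search cost distribution

Throughout this section,
$$0<\gamma<1,\qquad\beta=\frac1\gamma-1,\qquad\rho=\frac1{1+\gamma}.$$
We say that a law $q=(q_k)_{k\ge0}$ satisfies **condition $(G_\gamma)$** if
$$q_k=\mathbb E[Y(1-Y)^k]$$
for a random variable $Y\in(0,1]$ that has density $y^{\beta-1}a(y)$ on some interval $(0,y_0)$, where $a$ is holomorphic near $0$ and $a(0)>0$.

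**Theorem 3.** *There is an absolute constant $A$ such that the following hold whenever $\gamma\in(0,1)$ and $q$ satisfies $(G_\gamma)$.*

*(i) For every request distribution $p$,*
$$|\mathbb P(S_p=k)-q_k|>\exp(-Ak^{\rho})\quad\text{for infinitely many }k.$$

*(ii) There are a request distribution $p$ and constants $c,C>0$, depending on $q$, such that*
$$|\mathbb P(S_p=k)-q_k|\le C\exp(-ck^{\rho})\quad\text{for all }k.$$

**Corollary 1.** *If $q$ satisfies $(G_\gamma)$, then $\inf_pd_{TV}(S_p,q)>0$, where the infimum is over all request distributions.*

*Proof.* Suppose that $S_{p^{(n)}}$ converges in law to $q$. We may take each $p^{(n)}$ non-increasing. By (2), a subsequence converges in $\ell^1$ to a request distribution $p$. By (3), $S_p$ has law $q$, contrary to Theorem 3(i). ∎

To prove Theorem 3, we first solve the matching problem for a continuous distribution of weights (Lemma 3). We then show that an accurate $p$ must be extremely close to one of these solutions (Lemmas 4 and 5), and that a discrete sequence cannot be so close (Lemma 6). The example in (ii) consists of the quantiles of a continuous solution.

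### Notation

The constants $c,C>0$ may change from line to line and may depend on $p,q,A$.

A *sector* is a set $\{|u|>u_0,\ |\arg u|<\alpha\}$ with $u_0\ge1$ and $0<\alpha<\pi/2$. An estimate holds *in a sector* if the function is holomorphic and the estimate is uniform in some such set. Put $\vartheta=u\,d/du$. By Cauchy's inequalities, a bound $O(u^{-\lambda})$ in a sector passes from $w$ to $\vartheta w$ once $u_0$ is increased and $\alpha$ is decreased.

For functions of a small positive variable, $F_1\equiv F_2$ means that $F_1-F_2$ extends holomorphically to a neighbourhood of $0$. The symbol $\int^\infty$ denotes an integral from a large fixed lower limit, whose choice is immaterial modulo $\equiv$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $f$ be holomorphic in a Jordan domain and continuous on its closure, with $|f|\le M$. If $|f|\le m\le M$ on a boundary arc of harmonic measure at least $c$ at $z$, then $|f(z)|\le m^cM^{1-c}$.

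### The generating functions

Put $d_k=\mathbb P(S_p=k)-q_k$, $c_0=a(0)\Gamma(\beta)$ and $\kappa=c_0/\gamma$. Condition $(G_\gamma)$ gives
$$\sum_{j\ge k}q_j=\mathbb E[(1-Y)^k]\sim c_0k^{-\beta}.\tag{5}$$
Define
$$G_p(x)=\mathbb E[(1+x)^{-S_p-1}],\qquad G(x)=\sum_kq_k(1+x)^{-k-1}=\mathbb E\Big[\frac Y{Y+x}\Big].$$
The function $(a(y)-a(-x))/(y+x)$ is holomorphic near the origin, and $(1-e^{-x-y})/(x+y)$ is entire. Therefore
$$G(x)\equiv a(-x)\int_0^\infty\frac{y^\beta e^{-x-y}}{x+y}\,dy\equiv\Gamma(\beta+1)\,a(-x)\int^\infty e^{-xv}v^{-\beta-1}dv.\tag{6}$$

To rewrite $G_p$, set
$$u=(\kappa t)^\gamma,\qquad\psi_p(t)=\phi(u)=u+h_p(u).$$
Introduce the operators $D=\vartheta(\beta+1-\vartheta)$ and
$$L_xw(u)=\sum_{m\ge1}\frac{(-x)^{m-1}}m\,w(m^\gamma u),\qquad M_xw(u)=\sum_{m\ge1}\frac{(-x)^{m-1}}{m^2}\,w(m^\gamma u).$$
By (1),
$$G_p(x)=\int_0^\infty\prod_j\frac{1+xe^{-p_jt}}{1+x}\ \sum_i\frac{p_i^2e^{-p_it}}{1+xe^{-p_it}}\,dt.$$
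Expand the sum and the logarithm of the product in powers of $x$, and use $-t^2\psi_p''(t)=\gamma^2D\phi(u)$. For $0\le x<1$ this gives
$$G_p(x)=c_0\int_0^\infty e^{-xL_x\phi}\,(M_xD\phi)\,u^{-\beta-2}du.\tag{7}$$

Define $\ell$ and $\mu$ by $L_xu=\ell(x)u$ and $M_xu=\mu(x)u$, and put $\chi(x)=a(-x)\ell(x)^{-\beta}/a(0)$. These three functions equal $1$ at $x=0$. We use the local coordinate
$$\sigma=x\ell(x)=x-2^{\gamma-1}x^2+O(x^3).$$
Fix $r>0$ so that $x$, $x/\sigma$ and $\chi$ are holomorphic in $\sigma$, with $|x|\le1/2$, on a neighbourhood of $|\sigma|\le r$. For $h$ bounded in a sector, define
$$B(\sigma,h)=\beta(\beta+1-\vartheta)\frac{\chi(x)-\mu(x)e^{-xL_xh}}\sigma+e^{-xL_xh}M_xDh=\sum_{j\ge0}\sigma^jB_j(h).$$
There is a real constant $b_*$ such that
$$B_0(h)=Ph+b_*,\qquad P=(\beta+1-\vartheta)(\beta+\vartheta).$$
The kernel of $P$ is spanned by $u^{\beta+1}$ and $u^{-\beta}$.

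Note that $B$ is an entire function of $(L_xh,L_x\vartheta h,M_xDh)$ that depends holomorphically on $\sigma$. So, if $h$ and $\bar h$ are bounded in a sector, then in a sector and for $|\sigma|\le r$,
$$|B(\sigma,h)-B(\sigma,\bar h)|(u)\le C\sum_{m\ge1}2^{-m}\sum_{i=0}^2\big|\vartheta^i(h-\bar h)(m^\gamma u)\big|.\tag{8}$$

**Lemma 1.** *If $h_p$ is bounded in a sector, then*
$$G_p-G\equiv c_0\int^\infty e^{-\sigma u}u^{-\beta-2}B(\sigma,h_p)\,du.$$

*Proof.* Substitute $v=\ell(x)u$ in (6), and use $Du=\beta u$ in (7). This gives
$$\frac{G_p-G}{c_0}\equiv\int^\infty e^{-\sigma u}\Big\{-\beta u^{-\beta-1}\big(\chi-\mu e^{-xL_xh_p}\big)+u^{-\beta-2}e^{-xL_xh_p}M_xDh_p\Big\}du.$$
The first term in braces vanishes at $\sigma=0$. Write it as $\sigma w$ and apply $\int^\infty e^{-\sigma u}\sigma w\,du\equiv\int^\infty e^{-\sigma u}\partial_uw\,du$. ∎

**Lemma 2.** *Let $b(\sigma,u)$ be holomorphic and uniformly $O(u^{-\lambda})$ for $\sigma$ near $0$ and $u$ in a sector, where $\lambda>1$. Suppose that*
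$$F(\sigma)=\int_{u_1}^\infty e^{-\sigma u}b(\sigma,u)\,du$$
*is $C^\infty$ on some interval $[0,\varepsilon)$. Then $b(0,u)=O(u^{-\lambda-1})$ in a sector.*

*Proof.* Write $b=\sum_j\sigma^jb_j(u)$. For an integer $J$, put
$$w=\sum_{j<J}\frac{d^jb_j}{du^j},\qquad\tilde w(\sigma)=\int_{u_1}^\infty e^{-\sigma u}w(u)\,du.$$
Then $w=b_0+O(u^{-\lambda-1})$ in a sector that does not depend on $J$. Integration by parts shows that $F-\tilde w$ is an entire function plus $O(\sigma^J)$ as $\sigma\downarrow0$. Hence $\tilde w-T=O(\sigma^J)$ for some polynomial $T$.

Rotating the ray of integration about $u_1$ continues $e^{\sigma u_1}\tilde w$ holomorphically to $|\arg\sigma|\le\pi/2+2\alpha$, where it is $O(1/(1+|\sigma|))$. Here $\alpha>0$ does not depend on $J$. Apply the two-constants theorem in the domains
$$\{s/2<|\sigma|<2s,\ \ 0<\pm\arg\sigma<\pi/2+2\alpha\}.$$
By scale invariance, $\tilde w-T=O(|\sigma|^{cJ})$ as $\sigma\to0$ in $|\arg\sigma|\le\pi/2+\alpha$, where $c$ depends only on $\alpha$. Choose $J$ with $cJ\ge\lambda$.

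Move the contour of Laplace inversion to the rays $\arg\sigma=\pm(\pi/2+\alpha)$. On this contour polynomials contribute zero, so
$$w(u)=\frac1{2\pi i}\int e^{\sigma u}\big(\tilde w(\sigma)-T(\sigma)\big)\,d\sigma.$$
By analytic continuation this holds for large $|u|$ with $|\arg u|<\alpha/2$. It gives $w=O(u^{-\lambda-1})$ there. ∎

### Continuous solutions

The next proof uses a fixed point argument in a convolution algebra, a standard device in Borel summation (Costin, 2009).

**Lemma 3.** *For each real $\tau$ there is a function $h^\tau$, bounded in a sector and real on the real axis, with the following properties.*

*(a) $\int^\infty e^{-\sigma u}u^{-\beta-2}B(\sigma,h^\tau)\,du\equiv0$.*

*(b) $h^\tau-h^0=\tau u^{-\beta}+O(u^{-\lambda})$ in a sector, for some $\lambda>\beta$.*

*(c) There is a function $\bar\nu$, holomorphic in an angle $|\arg y|<\alpha$ and real on $(0,\infty)$, such that*
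$$\bar\nu(y)=\frac{(y/\kappa)^{-\gamma}}{\Gamma(1-\gamma)}+O(1)\tag{9}$$
*uniformly in that angle and, for $u=(\kappa t)^\gamma$ in a sector,*
$$\psi^\tau(t):=t\int_0^\infty e^{-ty}\bar\nu(y)\,dy=u+h^\tau(u)+O(e^{-c|u|}).$$

*Proof.* **The spaces.** For $\lambda\ge0$, let $\mathcal M_\lambda$ be the Banach space of functions $w(u)=\int_{[0,\infty)}e^{-\zeta u}\hat w(d\zeta)$, $\operatorname{Re}u>1$, with norm
$$\|w\|_\lambda=\int\max(1,\zeta^{-\lambda})\,e^{-\zeta}\,|\hat w|(d\zeta).$$
Its elements are $O(u^{-\lambda})$ in a sector, and $u^{-\lambda'}\in\mathcal M_\lambda$ for $\lambda'>\lambda$. Directly from the weight,
$$\|w\bar w\|_\lambda\le\|w\|_0\|\bar w\|_\lambda,\qquad\|w(s\,\cdot)\|_\lambda\le\|w\|_\lambda\quad(s\ge1).$$
Thus $\mathcal M_0$ is a Banach algebra, and $L_x,M_x$ have norm at most $2$ on each $\mathcal M_\lambda$.

Write $[h]_\lambda=\sum_{i=0}^2\|\vartheta^ih\|_\lambda$. If $[h]_0,[\bar h]_0\le K$, the product inequality and Cauchy's inequalities in $\sigma$ give
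$$\|B_j(h)\|_0\le C_Kr^{-j},\qquad\|B_j(h)-B_j(\bar h)\|_\lambda\le C_Kr^{-j}[h-\bar h]_\lambda.\tag{10}$$

**A right inverse of $P$.** For $\eta\le1$, let $\mathcal M_\lambda^\eta$ consist of the elements whose measure is real and supported in $[0,\eta]$. They satisfy $\|w(s\,\cdot)\|_\lambda\le Cs^{-\lambda}\|w\|_\lambda$ for all $s>0$. For $\lambda\neq\beta$, put
$$R_\lambda w=\frac{w_1+w_2}{2\beta+1},\qquad w_1(u)=\int_1^\infty s^{-\beta-2}w(su)\,ds,\qquad w_2(u)=\int_{s_\lambda}^1s^{\beta-1}w(su)\,ds,\tag{11}$$
where $s_\lambda=0$ if $\lambda<\beta$ and $s_\lambda=\infty$ if $\lambda>\beta$. Integration by parts gives
$$\vartheta w_1=(\beta+1)w_1-w,\qquad\vartheta w_2=w-\beta w_2.\tag{12}$$
Hence $PR_\lambda w=w$ and $[R_\lambda w]_\lambda\le C\|w\|_\lambda$ on $\mathcal M_\lambda^\eta$, with $C$ independent of $\eta$.

**The higher terms.** Let $\nabla w=w'-(\beta+2)w/u$, so that $(u^{-\beta-2}w)'=u^{-\beta-2}\nabla w$. On measures, differentiation is multiplication by $-\zeta$, and division by $u$ is convolution with Lebesgue measure on $[0,\infty)$. For both operations, the result on $[0,\eta]$ depends only on the input on $[0,\eta]$.

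Let $\nabla_\eta$ be $\nabla$ followed by restriction of the measure to $[0,\eta]$. For $\epsilon\in\{0,\frac12\}$,
$$\|\nabla_\eta w\|_{\lambda+\epsilon}\le(2\beta+5)\,\eta^{1-\epsilon}\|w\|_\lambda.$$
For the convolution term this follows from $\int_{\zeta'}^\eta\zeta^{-\lambda-\epsilon}e^{-\zeta}d\zeta\le2\eta^{1-\epsilon}(\zeta')^{-\lambda}e^{-\zeta'}$.

Put $\mathcal N_\eta(h)=\sum_{j\ge1}\nabla_\eta^jB_j(h)$. If $(2\beta+5)\eta\le r/2$, then (10) yields
$$\|\mathcal N_\eta(h)\|_0\le C_K\eta,\qquad\|\mathcal N_\eta(h)-\mathcal N_\eta(\bar h)\|_{\lambda+\epsilon}\le C_K\eta^{1-\epsilon}[h-\bar h]_\lambda.\tag{13}$$

**Two fixed points.** For small $\eta_0$, the map $w\mapsto-b_*-\mathcal N_{\eta_0}(R_0w)$ is a contraction of the ball of radius $|b_*|+1$ in $\mathcal M_0^{\eta_0}$. Its fixed point $w$ gives $h^0=R_0w$, which satisfies $B_0(h^0)+\mathcal N_{\eta_0}(h^0)=0$.

Next choose $\lambda\ge0$ with $\lambda<\beta<\lambda+\frac12$. Given $\tau$, consider the map
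$$w\mapsto\mathcal N_\eta(h^0)-\mathcal N_\eta\big(h^0+\tau u^{-\beta}+R_{\lambda+1/2}w\big)$$
on the unit ball of $\mathcal M^\eta_{\lambda+1/2}$, for small $\eta\le\eta_0$. It preserves the ball by (13) with $\epsilon=\frac12$, and it is a contraction by (13) with $\epsilon=0$ and index $\lambda+\frac12$. Its fixed point $w$ gives
$$h^\tau=h^0+\tau u^{-\beta}+R_{\lambda+1/2}w,$$
which satisfies (b). Moreover,
$$B_0(h^\tau)+\mathcal N_\eta(h^\tau)=B_0(h^0)+\mathcal N_\eta(h^0),$$
and the measure of the right side vanishes on $[0,\eta]$.

**Proof of (a).** Let $\pi_j$ be the measure of $u^{-\beta-2}B_j(h^\tau)$. Then $\int e^{-\zeta}|\pi_j|(d\zeta)\le Cr^{-j}$, and the last identity shows that $\sum_j(-\zeta)^j\pi_j(d\zeta)=0$ on $[0,\eta]$. The integral in (a), taken from $u_1\ge2$, equals
$$\sum_j\sigma^j\int\frac{e^{-(\sigma+\zeta)u_1}}{\sigma+\zeta}\,\pi_j(d\zeta).$$
The contribution of $\zeta>\eta$ is holomorphic in $|\sigma|<\eta$. On $[0,\eta]$ we may replace $\sigma^j$ by $\sigma^j-(-\zeta)^j$. Its quotient by $\sigma+\zeta$ is a polynomial bounded by $j\eta^{j-1}$. Since $\eta<r$, this contribution is holomorphic too.

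**Proof of (c).** Restricting the measure of $h^\tau$ to $[0,1]$ changes $h^\tau$ by $O(e^{-c|u|})$ in a sector. The resulting function is bounded and holomorphic in $\operatorname{Re}u>0$. As a function of $t$ it is therefore bounded and holomorphic in $|\arg t|<\pi/2+2\alpha$ for some $\alpha>0$, because $\gamma<1$. Such a function, divided by $t$, is the Laplace transform of a function that is bounded and holomorphic in $|\arg y|<\alpha$ (Arendt et al., 2011, Theorem 2.6.1). The first term of (9) accounts for $(\kappa t)^\gamma$. ∎

### Consequences of an accurate approximation

**Lemma 4.** *Suppose that $d_k=O(k^{-n})$ for every $n$. Then $h_p$ is bounded in a sector. Moreover, there is a real $\tau$ such that, for every $\lambda$, $h_p-h^\tau=O(u^{-\lambda})$ in a sector.*

*Proof.* The hypothesis makes $G_p-G$ a $C^\infty$ function on $[0,\varepsilon)$. By (5) it also gives $\mathbb P(S_p\ge k)\sim c_0k^{-\beta}$, so $p$ has infinite support.

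**First order.** We use the concentration argument behind the approximations of Fagin (1977) and Jelenković (1999). For every $t$,
$$\psi_p'(t)-\mathbb P(N(t)\le k)\le\mathbb P(S_p\ge k)\le\psi_p'(t)+\mathbb P(N(t)>k).$$
Put $g=\psi_p'\circ\psi_p^{-1}$, and take $\psi_p(t)=v$ and $k=\lfloor(1\pm\varepsilon)v\rfloor$. Chernoff's bounds for the Bernoulli sum $N(t)$ give $g(v)\sim c_0v^{-\beta}$. Hence
$$\psi_p^{-1}(v)=\int_0^v\frac{ds}{g(s)}\sim\frac{v^{1/\gamma}}\kappa,$$
that is, $\psi_p(t)\sim(\kappa t)^\gamma$. For $\operatorname{Re}t>0$ we have $|\psi_p(t)|\le\sum_j\min(2,p_j|t|)\le4\psi_p(|t|)$. Vitali's theorem now shows that $\phi(u)/u\to1$ and $\phi'(u)\to1$ uniformly in a sector.

**Boundedness.** For small $|x|$ and large $|u|$ in that sector, $|L_x\phi-u|\le\varepsilon|u|$ and $|(L_x\phi)'-1|\le\varepsilon$. For $v$ in a smaller sector, the map $u\mapsto v+u-L_x\phi(u)$ is then a contraction of the disc $|u-v|\le2\varepsilon|v|$. So $L_x\phi$ has an inverse $u(x,v)$ that is holomorphic in both variables.

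Substituting $v=L_x\phi(u)$ in (7) gives
$$G_p\equiv\int^\infty e^{-xv}f(x,v)\,dv,$$
where $f$ is holomorphic, $f=O(v^{-\beta-1})$ and $f(0,v)=-g'(v)$. Subtract (6) and apply Lemma 2 to obtain
$$-g'(v)=c_0\beta v^{-\beta-1}+O(v^{-\beta-2})$$
in a sector. Integrating $g'$ and then $1/g$ gives $\kappa\psi_p^{-1}(v)=v^{\beta+1}+O(v^\beta)$. Thus $u(0,v)=v+O(1)$, and $h_p$ is bounded in a sector.

**All orders.** For any real $\tau$, put
$$\delta=h_p-h^\tau,\qquad b(\sigma,u)=u^{-\beta-2}\big(B(\sigma,h_p)-B(\sigma,h^\tau)\big).$$
By Lemmas 1 and 3,
$$G_p-G\equiv c_0\int^\infty e^{-\sigma u}b(\sigma,u)\,du,\qquad b(0,u)=u^{-\beta-2}P\delta.\tag{14}$$
Suppose that $\delta=O(u^{-\lambda})$ in a sector, with $\lambda\ge0$. Then (8) and Lemma 2 give $P\delta=O(u^{-\lambda-1})$. Since $\delta$ is bounded, variation of constants gives
$$\delta=\tau'u^{-\beta}+O(u^{-\lambda'})$$
in a sector for some real $\tau'$, whenever $0<\lambda'\le\lambda+1$ and $\lambda'\neq\beta$.

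Start with $\tau=0$ and $\lambda=0$. After finitely many steps, $h_p-h^0=\tau'u^{-\beta}+O(u^{-\lambda'})$ with $\lambda'>\beta$. Now take $\tau=\tau'$. By Lemma 3(b), the new $\delta$ is $O(u^{-\lambda})$ for some $\lambda>\beta$. No term in $u^{-\beta}$ can appear again, so each further step increases $\lambda$ by one. ∎

**Lemma 5.** *Suppose that $d_k=O(\exp(-Ak^\rho))$ with $A\ge4$, and take $\tau$ from Lemma 4. Then, as $u\to\infty$ on the real axis,*
$$h_p(u)-h^\tau(u)=O\big(\exp\{-(Au/200)^\rho\}\big).$$

*Proof.* Keep the notation of (14), and put $F(\sigma)=\int_{u_1}^\infty e^{-\sigma u}b(\sigma,u)\,du$. Rotating the ray continues $F$ to a bounded holomorphic function on $\{0<|\sigma|<r,\ |\arg\sigma|<\pi/2+\alpha\}$, for some $\alpha>0$.

**Derivatives of $F$.** Choose $r_1$ small and $C_0$ large, so that $\operatorname{Re}x>0$ on
$$\Omega=\{|\sigma|<r_1,\ \operatorname{Re}\sigma>C_0|\sigma|^2\}$$
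and $|\partial_\sigma\log(1+x)|\le2$ on $|\sigma|\le2r_1$. By (14), we may also assume that on $\Omega$ the function $c_0F$ differs from $\sum_kd_k(1+x)^{-k-1}$ by a function holomorphic on $|\sigma|\le2r_1$.

Cauchy's inequality with radius $\min(r_1,n/(k+1))$ gives, on $\Omega$,
$$\big|\partial_\sigma^n(1+x)^{-k-1}\big|\le e^{2n}\big(n!\,r_1^{-n}+(k+1)^n\big).$$
Also,
$$\sum_k(k+1)^n|d_k|\le C\sup_{y>0}y^ne^{-Ay^\rho/2}\le C(4/A)^n\,n!^{1+\gamma}.$$
Since $n!^\gamma$ dominates every geometric sequence,
$$|F^{(n)}|\le K_n:=C(30/A)^n\,n!^{1+\gamma}\quad\text{on }\Omega.$$

We transfer this bound to the imaginary axis. For small real $\omega\ne0$, consider the disc with centre $i\omega$ and radius $\frac12|\omega|\sin\alpha$. On it, Cauchy's inequality gives $|F^{(n)}|\le K_n|\omega|^{-n}$, after enlarging the constant in $K_n$. The chord $\operatorname{Re}\sigma=5C_0\omega^2$ of this disc lies in $\Omega$, and its distance from the centre is $O(|\omega|)$ times the radius. In the part of the disc to the left of the chord, the circular arc therefore has harmonic measure $O(|\omega|)$ at $i\omega$. By the two-constants theorem, for sufficiently small $\eta$ and all $n$,
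$$|F^{(n)}(i\omega)|\le K_n|\omega|^{-Cn|\omega|}\le2^nK_n,\qquad0<|\omega|\le\eta.\tag{15}$$

**A recursion for moments.** Write $b=\sum_j\sigma^jb_j$, and let $\|\cdot\|$ be the norm of $L^2(u_1,\infty)$. The numbers
$$y_n=\sup_{j\ge0}\ r^j\|u^nb_j\|/n!$$
are finite, by (8) and Lemma 4.

Since $\delta$ decays faster than every power, it is recovered from $w=P\delta$ by (11) with $s_\lambda=\infty$. For $s\ge1$ and $m\geq 0$ we have $\|u^mw(s\,\cdot)\|\le s^{-m}\|u^mw\|$. So (11) and (12) give $\|u^m\vartheta^i\delta\|\le C\|u^mP\delta\|$ for $i\le2$, uniformly in $m\ge\beta+1$. Combining this with (8), we get
$$y_n\le C_1\|u^nb_0\|/n!,\qquad n\ge2\beta+3,\tag{16}$$
with $C_1$ independent of $n$.

Fix $\eta\le r/2$ so that (15) holds and $C_1\eta/(r-\eta)\le\frac12$. Let $\tilde b_j(\sigma)=\int_{u_1}^\infty e^{-\sigma u}b_j\,du$. By Plancherel's theorem, $\sqrt{2\pi}\,\|u^nb_j\|$ is the $L^2$ norm of $\tilde b_j^{(n)}$ on the imaginary axis.

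For $|\omega|\ge\eta$, rotation of the ray gives $|\tilde b_0^{(n)}(i\omega)|\le C^{n+1}n!/|\omega|$. For $|\omega|\le\eta$, differentiate the identity
$$\tilde b_0=F-\sum_{j\ge1}\sigma^j\tilde b_j$$
by Leibniz's rule. With $Y_n=(60/A)^nn!^\gamma$, we obtain
$$\frac{\|u^nb_0\|}{n!}\le CY_n+\sum_{i=0}^ny_{n-i}\sum_{j\ge\max(1,i)}\binom ji\eta^{j-i}r^{-j}.$$
The inner sum equals $\eta/(r-\eta)$ for $i=0$, and is at most $2(2/r)^i$ for $i\ge1$. By (16) and the choice of $\eta$,
$$y_n\le CY_n+C\sum_{i=1}^n(2/r)^iy_{n-i}.$$
Now $\sum_{i=1}^n(2/r)^iY_{n-i}/Y_n\to0$. Indeed, each term tends to zero, and the $i$-th is at most $C^i/i!^\gamma$. Induction gives $y_n=O(Y_n)$.

**The pointwise bound.** By (11) and the Cauchy–Schwarz inequality, for $n\ge2\beta+3$,
$$|\delta(u)|\le Cu^{-\beta}\int_u^\infty v^{2\beta+1}|b_0(v)|\,dv\le Cu^{\beta+2}\Big(\frac{60\,n^{1+\gamma}}{Au}\Big)^n.$$
Take $n=\lfloor(Au/(60e))^\rho\rfloor$ and note that $60e<200$. ∎

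### The obstruction from discreteness

As in the theory of quadrature formulas, we test against a non-negative polynomial that vanishes at the nodes.

**Lemma 6.** *There is an absolute constant $A_0\ge1$ such that no request distribution $p$ and no real $\tau$ satisfy*
$$\psi_p(t)-\psi^\tau(t)=O\big(\exp\{-A_0(\kappa t)^{\gamma\rho}\}\big),\qquad t\to\infty.\tag{17}$$

*Proof.* Suppose that (17) holds. After rescaling $t$ and the weights, we may take $\kappa=1$, with $(p_j)$ non-increasing and summable. By (9) and Cauchy's inequality,
$$(\psi^\tau)'(t)=\int_0^\infty e^{-ty}f(y)\,dy,\qquad f(y)=-y\bar\nu'(y)=\frac{\gamma y^{-\gamma}}{\Gamma(1-\gamma)}+O(1).$$
Thus $f\ge1$ on some interval $(0,y_1)$, and $f\ge-C$ everywhere.

Put $H=10^4$. For a large integer $n$, set
$$\varepsilon=(2/n)^{1/\gamma},\qquad t=\frac n{H\varepsilon},\qquad Q(y)=\Big(\frac y\varepsilon\Big)^n\prod_{j=1}^n\Big(\frac{y-p_j}{\varepsilon+p_j}\Big)^2=\sum_{i\le3n}Q_i\Big(\frac y\varepsilon\Big)^i.$$
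Then $\sum_i|Q_i|\le1$, and
$$\int_0^\infty Q(y)e^{-ty}f(y)\,dy-\sum_jp_jQ(p_j)e^{-tp_j}=\sum_{i\le3n}Q_i(-\varepsilon)^{-i}(\psi^\tau-\psi_p)^{(i+1)}(t).\tag{18}$$

**The sum on the left is bounded.** The number of $p_j$ exceeding $\varepsilon$ is at most $\psi_p(1/\varepsilon)/(1-e^{-1})$. Since $\psi_p(1/\varepsilon)\sim n/2$, this is less than $n$ for large $n$. So $Q$ vanishes at all these $p_j$, while $0\le Q\le1$ on $[0,\varepsilon]$.

**The integral tends to infinity.** Its part over $[y_1,\infty)$ is at least
$$-C\varepsilon\int_{y_1/\varepsilon}^\infty(s^3e^{-s/H})^n\,ds=o(1).$$
For every $j$, the average of $\log(|y-p_j|/(\varepsilon+p_j))$ over $y\in[H\varepsilon,2H\varepsilon]$ is at least $-\log30$. If $p_j\le4H\varepsilon$, this holds because the average of $\log|y-p_j|$ is at least $\log(H\varepsilon/(2e))$. If $p_j>4H\varepsilon$, the ratio is at least $1/4$ throughout the interval. By Jensen's inequality, the part of the integral over $(0,y_1)$ is at least
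$$H\varepsilon\Big(\frac H{900e^2}\Big)^n\to\infty.$$

**The right side tends to zero.** We have $t^{\gamma\rho}\ge n/(2H)$. On the disc with centre $t$ and radius $t/2$, $|\psi^\tau-\psi_p|\le Ct$. On its real diameter, (17) gives the bound $Ce^{-A_0n/(4H)}$. In either half-disc the diameter has harmonic measure at least $1/3$ at every point within distance $t/4$ of the centre. At those points,
$$|\psi^\tau-\psi_p|\le Ct\,e^{-A_0n/(12H)}.$$
By Cauchy's inequalities, the right side of (18) is at most $Cn(12H)^{3n}e^{-A_0n/(12H)}$ in absolute value. Any $A_0>36H\log(12H)$ therefore gives a contradiction. ∎

### Proof of Theorem 3

**(i)** Take $A=200A_0^2$, so that $(A/200)^\rho\ge A_0$. If $|d_k|\le\exp(-Ak^\rho)$ for all large $k$, then Lemma 5 and Lemma 3(c) imply (17). This contradicts Lemma 6.

**(ii) The construction.** Take $\bar\nu$ from Lemma 3 with $\tau=0$. By (9), the inversion argument of Lemma 4 applies in the variable $(y/\kappa)^{-\gamma}/\Gamma(1-\gamma)$. It gives a function $y(v)$, holomorphic in a sector, with
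$$\bar\nu(y(v))=v,\qquad y(v)=\kappa\big(\Gamma(1-\gamma)v\big)^{-1/\gamma}\big(1+O(1/v)\big).$$
This function is positive and decreasing for large real $v$. For a large integer $J$, define
$$p_j=y\big(j-\tfrac12\big)\quad(j>J),\qquad p_1=\dots=p_J=\frac1J\Big(1-\sum_{j>J}p_j\Big)>0.$$

**The error in $\psi_p$.** Let $|\arg t|\le\pi/4$ and $f_t(v)=1-e^{-ty(v)}$. Then, using Fubini's theorem for the second formula,
$$\psi_p(t)=J+\sum_{j>J}f_t\big(j-\tfrac12\big)+O(e^{-c|t|}),\qquad\psi^0(t)=J+\int_J^\infty f_t(v)\,dv+O(e^{-c|t|}).$$
Since $f_t(v)=O(|v|^{-1/\gamma})$ for fixed $t$, the residue theorem gives the Abel–Plana type identity
$$\sum_{j>J}f_t\big(j-\tfrac12\big)-\int_J^\infty f_t(v)\,dv=-\sum_\pm\int_J^{J+e^{\pm i\alpha}\infty}\frac{f_t(v)}{1+e^{\mp2\pi iv}}\,dv.$$
The two contributions of the constant $1$ in $f_t$ cancel, as one sees by making the rays vertical. If $\alpha$ is small and $J$ is large, then $\operatorname{Re}(ty(v))\ge c|t||v|^{-1/\gamma}$ on both rays. The right side is therefore bounded by
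$$C\int_J^\infty\exp\big(-c|t|s^{-1/\gamma}-cs\big)\,ds=O\big(\exp(-c'|t|^{\gamma\rho})\big).$$
It follows that $h_p-h^0=O(e^{-c|u|^\rho})$ in a sector. By Lemmas 1 and 3, (14) holds with $\tau=0$, and (8) gives $|b(\sigma,u)|\le Ce^{-cu^\rho}$ for large real $u$.

**The error in the probabilities.** Let $\Phi(\omega)=\sum_kd_ke^{-i(k+1)\omega}$. It suffices to prove that $\Phi$ is smooth and
$$\sup_\omega|\Phi^{(n)}(\omega)|\le C^{n+1}n!^{1+\gamma}\quad\text{for all }n.\tag{19}$$
Indeed, integration by parts then gives $|d_k|\le C^{n+1}n!^{1+\gamma}(k+1)^{-n}$, and we choose $n=\lfloor ck^\rho\rfloor$ with $c$ small.

Near $\omega=0$, put $1+x=e^s$. Then
$$\sigma=s-\big(2^{\gamma-1}-\tfrac12\big)s^2+O(s^3).$$
Since $2^{\gamma-1}>\frac12$, we have $\operatorname{Re}\sigma\ge0$ for small $s$ with $\operatorname{Re}s\ge0$. So (14) extends to $s=i\omega$ by analytic continuation and continuity. At such points, Cauchy's inequality with radius $\min(r_1,n/u)$, for a small fixed $r_1$, gives
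$$\big|\partial_s^n\big(e^{-\sigma u}b(\sigma,u)\big)\big|\le Ce^{2n}\big(n!\,r_1^{-n}+u^n\big)e^{-cu^\rho}.$$
Integration in $u$ proves (19) near $\omega=0$.

At the other points of the circle, $\Phi$ is analytic. The generating function of $q$ is $\mathbb E[Y/(1-z+zY)]$, which is holomorphic off $[1,\infty)$. For that of $S_p$, apply the identity
$$|1-w+wz|^2=1+w(|z|^2-1)-w(1-w)|1-z|^2$$
with $w=1-e^{-p_jt}$. For $|z|\le2$, the squared modulus of each product in (1) is at most
$$C\exp\big\{(|z|^2-1)\psi_p(t)-|1-z|^2\big(\psi_p(2t)-\psi_p(t)\big)\big\}.$$
Since $\psi_p(t)\sim(\kappa t)^\gamma$, this is $O(e^{-ct^\gamma})$ uniformly in a neighbourhood of any $z_0\neq1$ with $|z_0|=1$. Thus (1) is holomorphic near $z_0$, and (19) follows by compactness. ∎

## 4 The generalized gamma, Poisson–Dirichlet and Dirichlet cases

The generalized gamma subordinator with parameters $\gamma\in(0,1)$ and $u\ge0$ has Laplace exponent
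$$\psi(s)=\frac{(u+s)^\gamma-u^\gamma}\gamma.$$
The case $u=0$ is the stable subordinator. For the two-parameter Poisson–Dirichlet distribution $PD(\gamma,\theta)$, the search cost law is the law of $S_p$ averaged over $p$.

**Theorem 4.** *Let $\gamma\in(0,1)$. Let $q$ be the law (4) for a generalized gamma subordinator with any $u\ge0$, or the search cost law of $PD(\gamma,\theta)$ with any $\theta>-\gamma$. Then $q$ satisfies $(G_\gamma)$, so both parts of Theorem 3 apply. In particular, $q$ is not the limit of the stationary search costs of any sequence of lists with non-random request probabilities.*

*Proof.* In (4), substitute $v=(u+x)^\gamma/\gamma$ and $\lambda=\psi(x+y)-\psi(x)$. Then $\psi'(x)=(\gamma v)^{-\beta}$ and $\psi'(x+y)=(\gamma(v+\lambda))^{-\beta}$. So the random Poisson mean has density
$$\mathbb E\big[\beta V^\beta(V+\lambda)^{-\beta-1}\big],$$
where $V-u^\gamma/\gamma$ is standard exponential.

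This is the mixture of exponential densities with rate $W/V$, where $W$ is an independent gamma variable of shape $\beta$ and rate $1$. Hence $q_k=\mathbb E[Y(1-Y)^k]$ with $Y=W/(W+V)$. The density of $Y$ is $y^{\beta-1}a(y)$, where
$$a(y)=\frac{\mathbb E\big[V^\beta e^{-Vy/(1-y)}\big]}{\Gamma(\beta)(1-y)^{\beta+1}}.$$
This function is holomorphic near $0$ because $V$ has an exponential tail, and $a(0)>0$.

For $PD(\gamma,\theta)$, the stationary list is in size-biased order. Its stick-breaking factors are independent $\mathrm{Beta}(1-\gamma,\theta+j\gamma)$ variables (Pitman and Yor, 1997). Therefore
$$\sum_{j\ge k}q_j=\prod_{j=1}^k\frac{\theta+j\gamma}{1+\theta+(j-1)\gamma}.\tag{20}$$
The product equals $\mathbb E[(1-Y)^k]$ for $Y\sim\mathrm{Beta}(\beta,1+\theta/\gamma)$, so $(G_\gamma)$ holds again. The last assertion is Corollary 1. ∎

For $\theta>0$, the law (20) is the mixture of generalized gamma limits used by Kume, Leisen and Lijoi (2018), in which $V$ has a gamma law of shape $1+\theta/\gamma$.

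At $\gamma=0$, formula (20) gives the geometric search cost law of the Dirichlet process with total mass $\theta$; see Barrera, Huillet and Paroissin (2005). The next result shows that the restriction $\gamma>0$ cannot be dropped from the last assertion of Theorem 4.

**Theorem 5.** *If $0<\theta\le1/13$, there is a request distribution $p$ such that*
$$\mathbb P(S_p\ge k)=\Big(\frac\theta{1+\theta}\Big)^k\quad\text{for all }k\ge0.$$

*Proof.* Put $s=\theta/(1+\theta)$, and consider the compact convex set
$$\mathcal K=\Big\{w\in\ell^1:\ \tfrac3{13}s^{j-1}\le w_j\le s^{j-1}\text{ for all }j\ge1\Big\}.$$
Every $w\in\mathcal K$ satisfies $\sum_{j>i}w_j\le\theta s^{i-1}\le w_i/3$. Define
$$m_k(w)=\|w\|_1\,\mathbb P\big(S_{w/\|w\|_1}\ge k\big)=\sum_iw_i\,\mathbb P(\text{at least }k\text{ items precede }i).$$
This is continuous in $w$ by (3), and $m_k(w)\ge w_{k+1}$ by (2).

For an upper bound, put $W_k=\sum_{j>k}w_j\le\frac43w_{k+1}$, and let $i=k-l$ with $0\le l<k$. If at least $k$ items precede $i$, then $l+1$ of them have labels above $i$, and one of these has a label above $k$. A given set $\mathcal A$ of items precedes $i$ with probability
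$$\int_0^\infty w_ie^{-w_it}\prod_{j\in\mathcal A}(1-e^{-w_jt})\,dt\le|\mathcal A|!\prod_{j\in\mathcal A}\frac{w_j}{w_i}.$$
A union bound gives
$$w_i\,\mathbb P(\text{at least }k\text{ items precede }i)\le(l+1)!\,W_k\,\frac{3^{-l}}{l!}.$$
The items $i>k$ contribute at most $W_k$ to $m_k(w)$. Thus
$$w_{k+1}\le m_k(w)\le W_k\Big(1+\sum_{l\ge0}(l+1)3^{-l}\Big)=\frac{13}4W_k\le\frac{13}3w_{k+1}.$$

It follows that the map $w\mapsto\big(s^kw_{k+1}/m_k(w)\big)_{k\ge0}$ sends $\mathcal K$ continuously into itself. By Schauder's theorem it has a fixed point $p$, which satisfies $m_k(p)=s^k$ for all $k$. The case $k=0$ says that $\sum_jp_j=1$. ∎

**Remark.** Theorem 3 identifies the exponent $1/(1+\gamma)$, but not the best constant in front of $k^{1/(1+\gamma)}$. Corollary 1 gives no numerical value for the total variation gap. The bound $1/13$ in Theorem 5 has not been optimized, and we leave open which larger values of $\theta$ admit an exact deterministic realization.
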